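# Edge-colored Clustering under Matroid Constraints: The Optimal Ratio for Rational Matroids and a Factor $r+o(1)$ for All Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study MAXECC in hypergraphs of rank $r$ when the set of colors used must be independent in a matroid. For matroids given by a rational matrix, which include uniform, partition and graphic matroids, we give a randomized polynomial-time algorithm with ratio $(1-\varepsilon)\frac{1-e^{-r}}{r}$ for every $\varepsilon>0$. Any constant ratio above $\frac{1-e^{-r}}{r}$ is NP-hard to achieve, already for uniform matroids. The same constant is the exact integrality gap of the natural linear program over the class of matroids representable over $\mathbb C$. For an arbitrary matroid given by an independence oracle and every $r\ge2$, we improve on the ratio $\frac1{r+1}$ and obtain $1/(r+O(r^{-1/2}))$. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best approximation factor for general matroids is $r+o(1)$ as $r\to\infty$.

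## 1. Introduction

In edge-colored clustering, each hyperedge records an interaction among data objects, and its color records the category of that interaction. MAXECC asks for a vertex coloring that maximizes the weight of the *satisfied* edges, those whose vertices all receive the edge's color. The *rank* $r$ of the hypergraph is the largest size of an edge.

MAXECC lets every category become a cluster, whereas clustering tasks usually restrict which clusters may be opened. One may want at most $d$ clusters, a quota for each family of categories, or categories with linearly independent feature vectors. Each of these is a matroid constraint on the set of colors used. We call the resulting problem MATROID-MAXECC, and write

$$\alpha(L)=\frac{1-e^{-L}}{L}.$$

For $r=1$ this is facility location under a matroid constraint, and the optimal ratio is $\alpha(1)=1-1/e$ (Cornuéjols et al., 1977; Calinescu et al., 2011; Feige, 1998). In that case the negative correlation introduced by matroid rounding can only help.

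For $r\ge2$ it can hurt. Suppose the sampled colors are served in random order. An edge that faces a Poisson number of competitors with mean $r$ survives with probability $\alpha(r)$. An edge that faces exactly $r$ competitors survives with probability only $\frac1{r+1}$. We ask whether a matroid really forces this loss.

### 1.1. Prior Work

MAXECC was introduced for graphs by Angel et al. (2016), and studied for hypergraphs by Crane et al. (2025). Srinivasan, Srinivasan and Wu (2026), whose paper is our starting point, show that independent color thresholds with a random color order give ratio $\frac1{r+1}$. They propose a scaling of the thresholds with ratio $\alpha(r)$. They also ask for the best scaling, for a combination of scaling with dependent rounding, and for hardness results.

Unconstrained MAXECC is the same problem as welfare maximization with positive hypergraph valuations. For it, Abraham et al. (2012) obtain the larger ratio $1/r$ by the rounding of Kleinberg and Tardos (2002). That rounding keeps sampling colors until every vertex is colored, so it does not respect a matroid constraint.

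For a partition matroid with unit capacities, our problem is welfare maximization with explicitly listed MPH-$r$ valuations. Feige et al. (2015) give the ratio $\frac1{r+1}$ there. Their random-order argument extends to every matroid by the negatively correlated rounding of Chekuri et al. (2010). We take this as the baseline, and know of no better published ratio for general matroids when $r\ge2$.

The constant $\alpha(r)$ also arises in hypergraph matching with independently sampled edges (Brubach et al., 2020). Ma et al. (2024) show that negative correlation can strictly worsen contention resolution for such matchings.

### 1.2. Our Contributions

**(1) The optimal ratio for rational matroids.** If the matroid is given by a rational matrix, we achieve $(1-\varepsilon)\alpha(r)$ for every $r$ (Theorem 3.1). We sample colors from a determinantal distribution and scale their priorities separately at each vertex. A convexity theorem of Busemann and Ball turns the guarantees for single vertices into a guarantee for edges.

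**(2) A factor $r+o(1)$ for every matroid.** For $r\ge2$ and any matroid given by an independence oracle, we achieve $(1-\varepsilon)/R$ (Theorem 4.2), where

$$R=r+1-\Big(1-\frac{4}{3\sqrt r}\Big)^2<\min\Big\{r+1,\ r+\frac{8}{3\sqrt r}\Big\}.$$

The main tool is a decomposition of a fractional base along flags of flats (Lemma 4.1). It gives every matroid a nonnegative, positive semidefinite exchange rule.

**(3) Tightness.** For every fixed $r$ and $\varepsilon>0$, the ratio $\alpha(r)+\varepsilon$ is NP-hard to achieve for uniform matroids and for partition matroids. The linear program has a matching integrality gap (Theorem B.1).

*Table 1.* Approximation factors (reciprocals of ratios) for MATROID-MAXECC, omitting $\varepsilon$.

| $r$ | Baseline | All matroids | Rational matroids (optimal) |
|---|---|---|---|
| 2 | 3 | 2.997 | **2.313** |
| 3 | 4 | 3.947 | **3.157** |
| 5 | 6 | 5.837 | **5.034** |
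| 10 | 11 | 10.665 | **10.000** |
| 100 | 101 | 100.249 | **100.000** |

**Perspective.** The constant $\alpha(r)$ is not optimal for unconstrained MAXECC, but it becomes optimal once the number of clusters is limited. Our focus is on matroids that do not split into independent choices. For general matroids we determine the best factor only up to an additive $O(r^{-1/2})$, and the gain for small $r$ is slight.

## 2. Preliminaries

### 2.1. Problem Definition

An instance consists of a hypergraph $H=(V,E,\ell)$ with edge colors $\ell:E\to[k]$, weights $w_e>0$, and a matroid $M$ on $[k]$. Edges are nonempty and have size at most $r$. Parallel edges of different colors are allowed.

A solution colors some of the vertices, using a set of colors that is independent in $M$. Its value is the weight of the satisfied edges, and OPT is the largest value. We delete the loops of $M$ and their edges. Let $P(M)$ be the convex hull of the independent sets.

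### 2.2. LP Formulation

Let LP be the optimal value of the following relaxation, which is solvable in polynomial time:

$$\begin{aligned}\max\quad&\sum_{e\in E}w_ez_e\\ \text{s.t.}\quad&\textstyle\sum_c x_v^c\le1&&\forall v\in V,\\&0\le z_e\le x_v^{\ell(e)}&&\forall e\in E,\ v\in e,\\&0\le x_v^c\le Y_c&&\forall v\in V,\ c\in[k],\\&Y\in P(M).\end{aligned}$$

We split an optimal solution into threshold sets. For each color $c$, consider the sets $\{v:x_v^c>t\}$ for $t\in[0,Y_c)$. Each distinct set defines an **atom** $p$. The atom has color $c$, vertex set $S_p$, and mass $y_p$ equal to the length of the corresponding interval of $t$. Let $E_p$ be the set of edges of color $c$ contained in $S_p$.

The set $A$ of atoms has size at most $k(|V|+1)$. We regard $M$ as a matroid on $A$, in which atoms of one color are parallel copies of that color.

**Observation 1.** We have $y\in P(M)$. Every vertex has *load* $\sigma_v:=\sum_{p:v\in S_p}y_p\le1$, and $W:=\sum_py_p\,w(E_p)\ge\mathrm{LP}$.

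**Observation 2.** Choose an independent set of atoms and give each vertex to at most one of them. This defines a feasible coloring. Its value is at least the total weight of the pairs $(p,e)$ such that $e\in E_p$ and $p$ receives all of $e$. No edge is counted twice, because the chosen atoms have distinct colors.

## 3. Determinantal Rounding with Scaling: $\frac{1-e^{-r}}{r}$-Approximation

Let nonzero vectors $u_p$ represent the matroid on the atoms, and fix $\varepsilon\in(0,1/4)$. We scale the vectors so that every independent set has Gram determinant at least 1. For rational vectors, it suffices to clear denominators.

### 3.1. The Algorithm

---

**Algorithm 1** Determinantal Rounding with Scaling

1. Discard the atoms of mass less than $\varepsilon/|A|$.
2. Compute weights $s_p>0$ by Lemma 3.2.
3. For every vertex $v$, compute rates $\mu_v^p$ by Lemma 3.4.
4. Sample $B\subseteq A$ with probability proportional to $\det\mathrm{Gram}(u_p:p\in B)\prod_{p\in B}s_p$.
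5. Draw independent clocks $T_p$ uniformly from $[0,1]$.
6. Give each vertex $v$ to the atom $p\in B$ with $v\in S_p$ that minimizes $T_p/\mu_v^p$, if there is one.

---

The set $B$ is always independent. It can be sampled in polynomial time by standard methods (Kulesza & Taskar, 2012).

**Theorem 3.1.** *If $M$ is representable over $\mathbb C$, then Algorithm 1 has expected value at least $(1-4\varepsilon)\alpha(r)\,\mathrm{LP}$. In particular, $\mathrm{OPT}\ge\alpha(r)\,\mathrm{LP}$. If $M$ is given by a rational matrix, the algorithm runs in time polynomial in the input size and $1/\varepsilon$.*

### 3.2. Key Technical Lemmas

Define

$$G=I+\sum_qs_qu_qu_q^*,\qquad a_p=\sqrt{s_p}\,G^{-1/2}u_p,\qquad\tau_p=\|a_p\|^2.$$

Then $\sum_qa_qa_q^*\preceq I$. By the Cauchy–Binet formula, the normalizing constant in Step 4 is $\det G$, and

$$g(z):=\mathbb E\prod_{q\in B}(1-z_q)=\det\Big(I-\sum_qz_qa_qa_q^*\Big).$$

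In particular, $\Pr[p\in B]=\tau_p$. The first lemma is a version of the vector scaling of Barthe (1998).

**Lemma 3.2.** *There are weights $s_p$ with $(1-2\varepsilon)y_p\le\tau_p\le y_p$ for all $p$. For rational vectors they can be computed in polynomial time.*

*Proof.* Start with $s_p=(1-2\varepsilon)y_p/\|u_p\|^2$, so that $\tau\le y$. While some $p$ has $\tau_p<(1-2\varepsilon)y_p$, multiply $s_p$ by $1+\varepsilon$. The matrix $G$ only increases. Hence $\tau_p$ grows by a factor of at most $1+\varepsilon$, no other $\tau_q$ grows, and $\tau\le y$ is preserved.

The step multiplies $\det G$ by $1+\varepsilon\tau_p$. It therefore changes $\Phi=\ln\det G-\sum_qy_q\ln s_q$ by at most

$$\varepsilon(1-2\varepsilon)y_p-(\varepsilon-\varepsilon^2/2)y_p\le-\varepsilon^2y_p.$$

By Cauchy–Binet, $\det G\ge\prod_{q\in J}s_q$ for every independent set $J$. Take logarithms and average over a distribution of independent sets with marginals $y$. This gives $\Phi\ge0$, so the process terminates. For rational vectors, the initial value of $\Phi$ is polynomially bounded, and so is $1/y_p$ by Step 1. $\square$

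Fix an atom $p$, and let $b_q$ be the projection of $a_q$ onto $a_p^\perp$. Thus $b_p=0$. For $J\not\ni p$, the Gram determinant of $(a_q)_{q\in J+p}$ is $\tau_p$ times that of $(b_q)_{q\in J}$. Comparing coefficients gives

$$\mathbb E\Big[\prod_{q\in B-p}(1-z_q)\ \Big|\ p\in B\Big]=-\frac1{\tau_p}\frac{\partial g}{\partial z_p}(z)=\det\Big(I-\sum_qz_qb_qb_q^*\Big).\tag{1}$$

For $z\in\mathbb R_{\ge0}^A$, let $f_p(z)$ be this determinant if $\sum_qz_qb_qb_q^*\preceq I$, and let $f_p(z)=0$ otherwise. The determinant is log-concave and monotone on the positive semidefinite cone. So $f_p$ is continuous, log-concave and nonincreasing in each coordinate. It does not depend on $z_p$, and it agrees with (1) on $[0,1]^A$.

For $\beta\in\mathbb R_{\ge0}^A$ define, with $1/\infty=0$,

$$N_p(\beta)=\Big(\int_0^\infty f_p(t\beta)\,dt\Big)^{-1}.$$

This function is monotone and homogeneous of degree one.

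**Lemma 3.3.** *For all $\beta,\gamma\in\mathbb R_{\ge0}^A$ and $L>0$:*

1. *$N_p(\beta+\gamma)\le N_p(\beta)+N_p(\gamma)$.*
2. *If $N_p(\beta)\le L$, then $\int_0^1f_p(t\beta)\,dt\ge\alpha(L)$.*

Part 1 is the theorem of Busemann (1949) and Ball (1988), applied to $f_p$. Both parts are proved in Appendix A.

The next lemma equalizes the atoms competing for one vertex, in the spirit of fair contention resolution (Feige & Vondrák, 2010). Let $A_v=\{p:v\in S_p\}$.

**Lemma 3.4.** *For every vertex $v$ there is a vector $\mu=(\mu^p)_{p\in A}$, positive on $A_v$ and zero elsewhere, such that $N_p(\mu/\mu^p)\le1/(1-\varepsilon)$ for all $p\in A_v$. For rational vectors it can be computed in polynomial time.*

*Proof.* Assume $A_v\ne\emptyset$. For any $\mu$ with this support, put

$$J_p=\frac1{N_p(\mu/\mu^p)}=\mu^p\int_0^\infty f_p(t\mu)\,dt,\qquad t^*=\Big\|\sum_q\mu^qa_qa_q^*\Big\|^{-1}.$$

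Then $g(t^*\mu)=0$. For $t\le t^*$ we have $t\sum_q\mu^qa_qa_q^*\preceq I$. This inequality survives projection onto $a_p^\perp$, so $f_p(t\mu)$ is given by (1). Therefore

$$1=g(0)-g(t^*\mu)=\sum_{p\in A_v}\tau_p\,\mu^p\int_0^{t^*}f_p(t\mu)\,dt\le\sum_{p\in A_v}\tau_p\min\{J_p,\ \mu^pt^*\}.$$

Since $\sum_{p\in A_v}\tau_p\le\sigma_v\le1$, it follows that

$$\text{some }p\in A_v\text{ has }J_p\ge1\text{ and }\mu^pt^*\ge1.\tag{2}$$

Start with $\mu^p=1$ on $A_v$. While some $p$ has $J_p<1-\varepsilon$, multiply $\mu^p$ by $1+\varepsilon$. This multiplies $J_p$ by $1+\varepsilon$ and increases no other $J_q$. Hence an atom that has ever been raised has $J_p<1$ from then on.

At every moment, the atom in (2) has therefore never been raised, and so $t^*\ge1$. This implies $\mu^q\tau_q\le1$ for every $q$. Thus $q$ is raised at most $\log_{1+\varepsilon}(1/\tau_q)$ times.

For rational vectors, (1) is a rational polynomial in $t$ along the ray $z=t\mu$. The test on $J_p$ compares the integral of this polynomial, up to its first positive root, with a rational number. That takes polynomial time. $\square$

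### 3.3. Approximation Guarantee

*Proof of Theorem 3.1.* Each atom alone gives a feasible solution, so $w(E_p)\le\mathrm{LP}$. Step 1 therefore lowers $W$ by at most $\varepsilon\,\mathrm{LP}$.

Fix a remaining atom $p$ and an edge $e\in E_p$. Let $\beta=\sum_{v\in e}\mu_v/\mu_v^p$. Lemmas 3.3(1) and 3.4 give $N_p(\beta)\le r/(1-\varepsilon)$.

Condition on $p\in B$ and $T_p=t$. Given $B$, each atom $q\in B-p$ beats $p$ at some vertex of $e$ independently, with probability

$$z_q=\min\Big\{1,\ t\max_{v\in e}\frac{\mu_v^q}{\mu_v^p}\Big\}\le t\beta_q.$$

By (1), the atom $p$ receives all of $e$ with probability $f_p(z)\ge f_p(t\beta)$. Integrating over $t$ and applying Lemma 3.3(2),

$$\Pr[p\in B\text{ and }p\text{ receives all of }e]\ \ge\ \tau_p\,\alpha\Big(\frac r{1-\varepsilon}\Big)\ \ge\ (1-2\varepsilon)(1-\varepsilon)\,y_p\,\alpha(r).$$

Observations 1 and 2 complete the proof. $\square$

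## 4. Dependent Rounding for All Matroids: Factor $r+O(r^{-1/2})$

In this section $M$ is arbitrary and $r\ge2$. Put

$$\eta=\Big(1-\frac4{3\sqrt r}\Big)^2,\qquad R=r+1-\eta.$$

By adding atoms with $S_p=\emptyset$, we may assume that $y$ lies in the base polytope. We ignore atoms of mass zero. Let $d=y(A)$ be the rank of the matroid.

### 4.1. The Flag Decomposition

A *flag* $\omega$ is a chain of flats $\emptyset=F_0\subset F_1\subset\dots\subset F_d=A$ in which $F_i$ has rank $i$. Its *blocks* are $D_i=F_i\setminus F_{i-1}$. Choosing one atom from each block always gives a base. Write $D(p)$ for the block containing $p$, and define

$$y^\omega_p=\frac{y_p}{y(D(p))}.$$

**Lemma 4.1.** *There is a distribution over flags with $\mathbb E_\omega[y^\omega]=y$. It can be computed in polynomial time.*

*Proof.* Given $\xi\in\mathbb R^A$, we construct a flag with $\xi\cdot y^\omega\ge\xi\cdot y$. Having chosen $F_{i-1}$, let $D_i$ be the parallel class of $M/F_{i-1}$ on which the $y$-weighted average of $\xi$ is largest. Call that average $\bar\xi_i$.

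The parallel classes of $M/F_i$ are unions of parallel classes of $M/F_{i-1}$. Hence $\bar\xi_{i+1}\le\bar\xi_i$. Since $y(F_i)\le i$ and $y(F_d)=d$, summation by parts gives

$$\xi\cdot y^\omega-\xi\cdot y=\sum_{i=1}^d\bar\xi_i\big(1-y(D_i)\big)=\sum_{i=1}^{d-1}(\bar\xi_i-\bar\xi_{i+1})\big(i-y(F_i)\big)\ge0.$$

So no hyperplane separates $y$ from the convex hull of the vectors $y^\omega$.

The construction is also a separation oracle for the dual of the decomposition problem. The ellipsoid method therefore finds a decomposition of polynomial size, as in Carr and Vempala (2002). $\square$

Fix such a distribution and define the **exchange kernel**

$$K(p,q)=\mathbb E_\omega\big[\mathbf 1\{q\in D(p)\}\,y^\omega_q\big].$$

It has the following properties.

- **(K1)** $\sum_qK(p,q)=1$, $\ 0\le K(p,q)\le y_q$, and $y_pK(p,q)=y_qK(q,p)$.
- **(K2)** $y-K(p,\cdot)$ lies in the base polytope of $M/p$.

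Property (K1) follows from the definition and Lemma 4.1. For (K2), draw $\omega$ and choose one atom from every block other than $D(p)$, with probabilities proportional to $y$. The result is a base of $M/p$, and its marginals are $y-K(p,\cdot)$.

For functions on the atoms, let $\langle f,f'\rangle=\sum_py_pf(p)f'(p)$. Let $\bar f(D)$ be the $y$-weighted average of $f$ on a block $D$. Then

$$(Kf)(p)=\mathbb E_\omega\bar f(D(p)),\qquad\langle f,Kf'\rangle=\mathbb E_\omega\sum_Dy(D)\,\bar f(D)\,\bar f'(D).\tag{3}$$

### 4.2. Main Algorithm

For an edge $e$, let $L_e=\sum_{v\in e}\sigma_v\le r$. We use the potential

$$\Psi=\sum_p\sum_{e\in E_p}y_pw_e\,\varphi(L_e),\qquad\varphi(L)=\frac{R+r-L}{R^2}.$$

On $[0,r]$ we have $1/R\le\varphi\le2/R$. In particular, $\Psi\ge\mathrm{LP}/R$ initially.

To **commit** an atom $q$, give it all of $S_q$, which earns $w(E_q)$. Then replace $M$ by $M/q$ and $y$ by $y-K(q,\cdot)$. Finally, delete the vertices of $S_q$ and all edges meeting them.

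By (K1) and (K2), the new masses lie in the base polytope and the loads remain at most 1. Let $\Psi_q$ denote the new potential.

The finishing step uses the following quantities, defined when $W_v>0$:

$$W_v=\sum_py_p\sum_{e\in E_p,\,e\ni v}w_e,\qquad\pi_v(p)=\frac{y_p}{W_v}\sum_{e\in E_p,\,e\ni v}w_e.$$

Thus $\pi_v$ is a probability distribution on $A_v$.

---

**Algorithm 2** Dependent Rounding for All Matroids

1. If the rank is zero, stop. Otherwise compute $K$ by Lemma 4.1.
2. If some atom $q$ has $w(E_q)+\Psi_q\ge\Psi$, commit it and return to Step 1.
3. Sample a base $B$ with $\Pr[p\in B]=y_p$ and $\Pr[p,q\in B]\le y_py_q$ for all $p\ne q$.
4. Draw independent exponential clocks $T_p$ of mean 1, and set $\mu_v^p=\sqrt{\pi_v(p)/y_p}$.
5. Give each vertex $v$ with $W_v>0$ to the atom $p\in B$ with $\mu_v^p>0$ that minimizes $T_p/\mu_v^p$, if there is one.

---

Chekuri et al. (2010) show that Step 3 can be carried out in polynomial time, for any point of any base polytope.

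**Theorem 4.2.** *For every $r\ge2$ and every matroid, $\mathrm{OPT}\ge\mathrm{LP}/R$. Given an independence oracle and $\varepsilon>0$, a solution of expected value at least $(1-\varepsilon)\mathrm{LP}/R$ can be found in time polynomial in the input size and $1/\varepsilon$.*

### 4.3. Analysis

All quantities below refer to the current residual instance. Define

$$\rho_v=\sum_{p\in A_v}\sqrt{\pi_v(p)\,y_p},\qquad\delta_v=\sqrt{\sigma_v-\rho_v^2}.$$

The number $\delta_v$ is real by Cauchy–Schwarz. It measures how far the value at $v$ is from being proportional to the mass at $v$. We show that scaling succeeds when these discrepancies are large, and that committing succeeds when they are small.

**Lemma 4.3.** *If $\sum_vW_v\delta_v^2\ge\eta W$, then Steps 3–5 have expected value at least $\Psi$.*

*Proof.* Fix $e\in E_p$. Given $B\ni p$, the atom $p$ receives all of $e$ with probability

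$$\Big(1+\sum_{q\in B-p}\max_{v\in e}\mu_v^q/\mu_v^p\Big)^{-1}.$$

Bound the maximum by the sum, and use Jensen's inequality together with $\Pr[q\in B\mid p\in B]\le y_q$. Conditioned only on $p\in B$, the probability is then at least $1/(1+\tilde L_{p,e})$, where $\tilde L_{p,e}=\sum_{v\in e}\rho_v/\mu_v^p$.

The tangent inequality $1/x\ge(2R-x)/R^2$ gives $1/(1+\tilde L_{p,e})\ge\varphi(\tilde L_{p,e}+\eta)$. Moreover,

$$\sum_{p,e}y_pw_e(\tilde L_{p,e}+\eta)=\sum_vW_v\rho_v^2+\eta W\le\sum_vW_v\sigma_v=\sum_{p,e}y_pw_eL_e.$$

The claim follows because $\varphi$ is affine and decreasing. $\square$

**Lemma 4.4.** *If $d\ge1$ and $\sum_vW_v\delta_v^2\le\eta W$, then some atom $q$ has $w(E_q)+\Psi_q\ge\Psi$.*

*Proof.* We write

$$\sum_qy_q\big(w(E_q)+\Psi_q-\Psi\big)=\sum_p\sum_{e\in E_p}y_pw_e\,\Delta(p,e)$$

and show that the right side is nonnegative.

**Step 1: the contribution of one edge.** Fix $p$ and $e\in E_p$. Let

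$$m(q)=|e\cap S_q|,\qquad h(q)=\min\{1,m(q)\},\qquad L=L_e=\langle1,m\rangle,\qquad X=\langle1,m-h\rangle.$$

Committing $q$ deletes $e$ if $h(q)=1$. Otherwise it changes $y_p$ to $y_p-K(q,p)$, and changes $L$ to $L-(Km)(q)$. By the symmetry in (K1),

$$\begin{aligned}\Delta(p,e)&=1-d\,\varphi(L)+\sum_q(1-h(q))\big(y_q-K(p,q)\big)\,\varphi\big(L-(Km)(q)\big)\\&=1-\varphi(L)(1+L)+\varphi(L)\big(X+(Kh)(p)\big)+Z/R^2,\end{aligned}$$

where

$$Z=\sum_q(1-h(q))\big(y_q-K(p,q)\big)(Km)(q)\ge0.$$

By (K1), we have $Km\le Kh+X\le1+X$ pointwise. Also $\langle1,Km\rangle=L$ and $\langle h,Km\rangle\le\langle h,Kh\rangle+X$. Hence

$$Z\ge L-1-2X-\langle h,Kh\rangle.$$

Put $\theta=R/(r+2)\le1$. Using $Z\ge\theta Z$ and $R^2\varphi(L)\ge R=\theta(r+2)$, we obtain

$$R^2\Delta(p,e)\ge Q(L)+\theta\Big(r\big(X+(Kh)(p)\big)-\langle h,Kh\rangle\Big),\tag{4}$$

where $Q(L)=R^2-(R+r-L)(1+L)+\theta(L-1)$. Substituting $L=r-j$ gives

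$$Q(L)=j^2-(\eta+\theta)j+\theta\big(r-1-\eta(r+2)\big)\ge\theta\big(r-1-\eta(r+2)\big)-\frac{(\eta+\theta)^2}4.\tag{5}$$

**Step 2: separating the vertices.** For a block $D$, let $x_v(D)=y(D\cap A_v)/y(D)$. Define

$$\kappa_v(q)=\mathbb E_\omega\min\{x_v(D(q)),\,2/r\}\in[0,2/r].$$

By (3),

$$\sum_{v\in e}\kappa_v(p)\le(Km)(p)\le X+(Kh)(p).\tag{6}$$

For $x\ge0$ and $0\le t\le1/r$, we have $x\min\{x,2/r\}\ge2tx-t^2$. Apply this with $t=\bar h(D)/r$. Since $\sum_{v\in e}x_v(D)\ge\bar h(D)$ and $|e|\le r$,

$$\sum_{v\in e}x_v(D)\min\{x_v(D),2/r\}\ge\frac{\bar h(D)^2}r.$$

Multiply by $y(D)$, sum over the blocks and average over $\omega$. By (3),

$$\langle h,Kh\rangle\le r\sum_{v\in e}\sum_{q\in A_v}y_q\kappa_v(q).\tag{7}$$

**Step 3: summing over the edges.** Insert (6) and (7) into (4), and sum with weights $y_pw_e$. The last term of (4) contributes at least

$$\theta r\sum_vW_v\sum_{p\in A_v}\big(\pi_v(p)-y_p\big)\kappa_v(p)\ \ge\ -2\theta\sum_vW_v\sum_{p\in A_v}\big(y_p-\pi_v(p)\big)_+.$$

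Since $\sigma_v\le1$, the last inner sum is at most $\sigma_v$ times the total variation distance between $y/\sigma_v$ and $\pi_v$ on $A_v$. By Cauchy–Schwarz, that distance is at most $\sqrt{1-\rho_v^2/\sigma_v}$. So the inner sum is at most $\delta_v$.

As $\sum_vW_v\le rW$, the hypothesis gives $\sum_vW_v\delta_v\le W\sqrt{r\eta}$. Together with (5),

$$R^2\sum_{p,e}y_pw_e\Delta(p,e)\ge\theta W\Big[r-1-\eta(r+2)-2\sqrt{r\eta}-\frac{(\eta+\theta)^2}{4\theta}\Big].$$

It remains to show that the bracket is nonnegative. We have $\eta\le1-\frac4{3\sqrt r}\le\frac{r+1}{r+3}$, which implies $\eta\le\theta$. Hence $(\eta+\theta)^2/\theta\le1+3\eta$. Since $\sqrt{r\eta}=\sqrt r-\frac43$, the bracket is at least

$$\frac23\sqrt r-\frac{13}{36}-\frac{11}4\eta.$$

Finally, $t(1-t)^2\le\frac4{27}$ on $[0,1]$, and taking $t=\frac4{3\sqrt r}$ gives $\eta\le\sqrt r/9$. So the bracket is at least $\frac{13}{36}(\sqrt r-1)\ge0$. $\square$

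*Proof of Theorem 4.2.* The weight earned plus the current potential never decreases in Step 2, and each commit lowers the rank by one. At rank zero the potential is zero. If the algorithm reaches Step 3 instead, Lemma 4.4 shows that the hypothesis of Lemma 4.3 holds. In both cases the expected total value is at least the initial potential, and hence at least $\mathrm{LP}/R$.

To keep the numbers small, round the masses down to multiples of $1/N$ before each iteration. Then restore a point of the base polytope by adding mass, in multiples of $1/N$, to at most one empty atom per color. Loads only decrease, so each iteration loses at most $2|A|\,w(E)/(NR)$ of potential.

There are at most $k$ iterations, and $w(E)\le k\cdot\mathrm{LP}$. So a value of $N$ polynomial in the input size and $1/\varepsilon$ suffices. The rates and clocks also need only polynomial precision. $\square$

## 5. Conclusion and Open Problems

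Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold of MATROID-MAXECC is exactly $\alpha(r)$ for matroids given by rational matrices. For general matroids and $r\ge2$, it lies between $1/R$ and $\alpha(r)$. Two questions remain open.

- **General matroids:** Is $\alpha(r)$ achievable for every matroid, in particular for $r=2$? Section 3 uses log-concavity of the determinant outside the cube $[0,1]^A$, and we have no substitute for this in general.
- **Finite fields:** Does Theorem 3.1 extend at least to matroids representable over a finite field?

## A. Full Proof of Lemma 3.3

Write $f=f_p$.

**Part 1.** We follow the transport argument of Busemann and Ball. If $\sum_q\beta_qb_qb_q^*=0$, then $f(t(\beta+\gamma))=f(t\gamma)$ and there is nothing to prove. The same applies to $\gamma$.

Otherwise, each of $x\mapsto f(x\beta)$ and $x\mapsto f(x\gamma)$ is continuous, positive on a bounded initial interval, and zero afterwards. Let their integrals be $I_1$ and $I_2$. For $u\in(0,1)$, define $s(u)$ and $t(u)$ by

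$$\int_0^{s}f(x\beta)\,dx=uI_1,\qquad\int_0^{t}f(x\gamma)\,dx=uI_2.$$

Then $s'=I_1/f(s\beta)$ and $t'=I_2/f(t\gamma)$. Set $\vartheta=t/(s+t)$ and $x=st/(s+t)$, so that

$$x(\beta+\gamma)=\vartheta\,(s\beta)+(1-\vartheta)\,(t\gamma).$$

By the weighted inequality of arithmetic and geometric means,

$$x'=\vartheta^2s'+(1-\vartheta)^2t'\ge(\vartheta s')^{\vartheta}\big((1-\vartheta)t'\big)^{1-\vartheta}.$$

Log-concavity of $f$, followed by the inequality of geometric and harmonic means, gives

$$f\big(x(\beta+\gamma)\big)\,x'\ge(\vartheta I_1)^{\vartheta}\big((1-\vartheta)I_2\big)^{1-\vartheta}\ge\Big(\frac1{I_1}+\frac1{I_2}\Big)^{-1}.$$

Since $x$ is increasing in $u$, integrating over $u\in(0,1)$ proves the claim.

**Part 2.** The function $\psi(t)=f(t\beta)$ is log-concave, with $\psi(0)=1$ and $\int_0^\infty\psi\ge1/L$. If $\psi(1)\ge e^{-L}$, then $\psi(t)\ge e^{-Lt}$ on $[0,1]$, and the claim follows. Otherwise $\psi(t)\le\psi(1)^t\le e^{-Lt}$ for all $t\ge1$, so

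$$\int_0^1\psi\ge\frac1L-\frac{e^{-L}}L=\alpha(L).\qquad\square$$

## B. Tightness of Approximation Ratios

**Theorem B.1.** *Fix $r\ge1$ and $\varepsilon>0$.*

1. *Approximating MATROID-MAXECC within $\alpha(r)+\varepsilon$ is NP-hard on unweighted $r$-uniform hypergraphs. This holds both for uniform matroids and for partition matroids.*
2. *There is an instance with a partition matroid for which $\mathrm{OPT}\le(\alpha(r)+\varepsilon)\,\mathrm{LP}$.*

We use the hardness of maximum coverage due to Feige (1998), in the form stated by Dobzinski and Vondrák (2012, Section 4.2). The input is a family of sets of a common constant size $s$ in a universe of size $ns$, partitioned into $n$ groups. For every fixed $\delta>0$, it is NP-hard to distinguish the following cases.

- **Yes:** some choice of one set from each group partitions the universe.
- **No:** for every $t\le n$, any $t$ sets cover at most a $1-(1-1/n)^t+\delta$ fraction of the universe.

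*Proof of Theorem B.1.* By duplicating elements, we may assume $s\ge r$. We may also assume $n\ge1/\delta$, since smaller instances can be solved by enumeration.

Make each set $S$ a color, whose edges are all the $r$-subsets of $S$. Allow either any $n$ colors, or one color from each group. In the Yes case, $\mathrm{OPT}\ge n\binom sr$.

In the No case, consider a solution using colors $S_1,\dots,S_n$. Let $x_i$ be the fraction of $S_i$ that receives color $S_i$. Order the colors so that $x_1\ge\dots\ge x_n$, padding with zeros if fewer than $n$ are used. The value of the solution is at most $\binom sr\sum_ix_i^r$.

Put $x_i^0=(1-1/n)^{i-1}$. The color classes are disjoint, so the No condition gives

$$\sum_{i\le t}(x_i-x_i^0)\le\delta n\qquad\text{for all }t\le n.$$

The coefficients $rx_i^{r-1}$ are nonincreasing and lie in $[0,r]$. Convexity and summation by parts therefore give

$$\sum_ix_i^r\le\sum_i(x_i^0)^r+\sum_irx_i^{r-1}(x_i-x_i^0)\le\sum_{j=0}^{n-1}e^{-rj/n}+r\delta n\le n\alpha(r)+1+r\delta n.$$

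Choosing $\delta<\varepsilon/(r+1)$ proves Part 1.

For Part 2, take the universe $[n]^n\times[r]$. Let group $i$ consist of the sets $\{v:v_i=j\}$ for $j\in[n]$, and build the same instance with the partition matroid. Set $Y_S=1/n$, set $x_v^S=1/n$ for $v\in S$, and set every $z_e=1/n$. This is feasible and has value $n\binom sr$.

Any $t$ sets from distinct groups cover exactly a $1-(1-1/n)^t$ fraction of the universe. So the bound above applies with $\delta=0$, and $\mathrm{OPT}\le(\alpha(r)+1/n)\,\mathrm{LP}$. Taking $n\ge1/\varepsilon$ completes the proof. $\square$
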